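# Iteration Lower Bounds for Newton-Type Interior-Point Methods That Minimize a Sum of P-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound from below the number of interior-point iterations needed to minimize a sum of $m$ $p$-norms, for fixed $1<p<\infty$. We first consider feasible primal-dual Newton methods that start at a central point with small gap, take at most a full step, and keep their iterates in the wide neighborhood. Centering parameters and step sizes may be chosen adaptively. For $p=2$ and the Nesterov–Todd direction, reducing the gap of a planar Fermat problem by a large factor $e^L$ takes $\Omega(\sqrt m\,L)$ iterations. It takes $\Omega(mL)$ if the centering parameter stays away from 1, and $\Omega(mL^2)$ if it is zero. Hence the classical predictor-corrector and long-step bounds are tight for second-order cone programming.

For every $p$ and every barrier with a fixed parameter per term, the centering parameter associated with a potential weight $1\le\gamma\le\sqrt m$ forces $\Omega(\gamma\sqrt m\,L)$ iterations. This is the order of the upper bound of Xue and Ye. For their own dual scaling algorithm in dimension $d$, with $1<p\le3$ and bounded dual step sizes, we prove $\Omega(\sqrt{md}\log(1/\epsilon))$ for small $\epsilon$, provided $\gamma\log(md/\epsilon)$ is at most a small multiple of $\sqrt{md}$.

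**Key words.** Sum of norms, Fermat problem, shortest network, long-step interior-point methods, iteration lower bounds.

**AMS subject classifications.** 68Q25, 90B85, 90C25, 90C51.

## 1 Introduction

Given vectors $c_i\in R^d$ and matrices $A_i\in R^{n\times d}$ of full column rank, consider the problem

$$\min_{u\in R^n}\ \sum_{i=1}^m\|c_i-A_i^Tu\|_p. \tag{1.1}$$

Xue and Ye [21] constructed a barrier of parameter $\theta=O(md)$ for (1.1). They gave a potential reduction algorithm with weight $\rho=\theta+\gamma\sqrt\theta$, $\gamma\ge1$, which needs

$$O\big(\gamma\sqrt{md}\,(\log(\bar c/\epsilon)+\log(md))\big) \tag{1.2}$$

iterations, where $\bar c=\max_i\|c_i\|_2$. The bound is best for $\gamma=1$. Their experiments, however, use a large $\gamma$ and finish in fewer than forty iterations. This raises a question: *are the factors $\sqrt m$ and $\gamma$ real, once a method may choose its targets and step sizes adaptively?*

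Later work lowered the total arithmetic cost on tree-like instances [9], and showed that symmetric barriers for $p$-norm balls, $p\ne2$, have nearly linear parameter [4]. A large parameter does not settle our question. The bound $\Omega(\sqrt\theta\log(1/\epsilon))$ of Nesterov and Todd [16] applies only to steps of bounded local length.

The lower bounds we know for longer steps come from linear programming with $n$ inequalities. The closest is that of Todd and Ye [18]. They showed that primal-dual Newton methods in a wide neighborhood can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. The corresponding upper bounds are $O(\sqrt n)$ for the best such methods and $O(n)$ for the usual long-step method.

Repeated constraints were used in [8] to bend the central path. With this device, Mut and Terlaky [12] reached the exponent $1/2-\delta$ for the predictor-corrector method, which stays in a narrow neighborhood. Bertsimas and Luo [3] proved square-root lower bounds for several particular potential reduction algorithms. The exponential lower bounds in [2] use data of exponential bit length and address strong polynomiality.

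We work in the conic analogue of the setting of Todd and Ye, and obtain the exponents $1/2$ and $1$ together with the factor $\log(1/\epsilon)$. To our knowledge, the linear bound of the long-step primal-dual method was not previously known to be attained for any class of cones. We make no claim about linear programming.

Our example combines repeated terms, as in [8], with a curved boundary. Powell [17] used a discretized circle to slow down Karmarkar's algorithm. In our example, many light terms hold the facility at distance about $\sqrt\Delta$ from its optimal position, where $\Delta$ is the gap. Two heavy terms have slack only about $\Delta/m$. A step that removes a fraction $h$ of the gap uses up about $h^2\Delta$ of this slack, and only centering restores it. The proofs make this accounting precise.

Section 2 gives the conic formulation and the example. Section 3 defines the primal-dual methods, and section 4 proves the lower bound for them. Section 5 treats the dual scaling algorithm of [21]. Section 6 applies the results to classical algorithms and to shortest networks. Section 7 lists what remains open.

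## 2 Conic formulation and the example

Let $1/p+1/q=1$. Put $K=\{(t;s):t\ge\|s\|_p\}$ and $K^*=\{(\tau;x):\tau\ge\|x\|_q\}$. As in [21], a *feasible pair* for (1.1) consists of

$$S_i=(t_i;s_i)\in K,\quad s_i=c_i-A_i^Tu,\qquad X_i=(1;x_i)\in K^*,\quad \sum_iA_ix_i=0 .$$

Its gap is $\Delta=\sum_i\langle X_i,S_i\rangle$. Differences of feasible $X$'s are orthogonal to differences of feasible $S$'s. So, if $(X^*,S^*)$ has gap zero, then

$$\Delta=\sum_i\langle X_i^*,S_i\rangle+\sum_i\langle X_i,S_i^*\rangle, \tag{2.1}$$

and every term on the right is nonnegative.

We write $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $m$, $d$ or the iteration.

Let $w=2^{-1/p}$, $a_1=(1;1)$, $a_2=(1;-1)$ and $e_1=(1;0)$. Our example is the planar Fermat problem

$$\min_{u\in R^2}\ w\|a_1-u\|_p+w\|a_2-u\|_p+\sum_{i\in I}\frac1N\|u\|_p,\qquad I=\{3,\dots,N+2\}. \tag{2.2}$$

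It has $m=N+2\le3N$ terms. The index $j$ will always range over $\{1,2\}$. Thus $s_j=w(a_j-u)$, and $s_i=-u/N$ for $i\in I$. A pair with gap zero is given by $u=0$ and

$$S_j^*=(1;wa_j),\quad x_j^*=-2^{-1/q}a_j,\qquad S_i^*=0,\quad x_i^*=e_1\quad(i\in I).$$

Suppose a convex function $G$ is $C^2$ with positive definite Hessian near $v_0$. Then, for all $v$ near $v_0$ and all $e$,

$$G(v+e)-G(v)-G'(v)^Te\ge c\min\{|e|^2,|e|\}. \tag{2.3}$$

This applies to $\|x\|_q^q$ at $x_j^*$. It also applies at $u=0$ to

$$\Gamma(u)=w\|a_1-u\|_p+w\|a_2-u\|_p,$$

because the Hessian of the norm at $a_j$ has kernel $Ra_j$. Note that $\Gamma(0)=2$ and $\Gamma'(0)=-e_1$.

**Lemma 2.1** *Let $\kappa>0$. There are $\Delta_*,c,C>0$, depending only on $p$ and $\kappa$, with the following property. Suppose a feasible pair for (2.2) has gap at most $\Delta$, where $0<\Delta\le\Delta_*$, and*

$$t_i(1-x_{i,1})\ge\kappa\Delta/N\qquad(i\in I).$$

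*Put $T=\sum_{i\in I}t_i$ and $V=\frac1N\sum_{i\in I}(1-x_{i,1})$. Then*

$$|u|\le C\sqrt\Delta,\qquad |x_j-x_j^*|\le C\sqrt\Delta,\qquad 0\le T-u_1\le\Delta,$$

*and both $u_1$ and $V$ lie between $c\sqrt\Delta$ and $C\sqrt\Delta$.*

**Proof.** From (2.1) we get

$$\Gamma(u)-2+u_1\le\Delta,\qquad 0\le T-u_1\le\Delta,\qquad wa_j^T(x_j-x_j^*)\le\Delta .$$

The first inequality and (2.3) bound $|u|$. The gradient of $\|x\|_q^q$ at $x_j^*$ is $-qwa_j$, and $\|x_j\|_q\le\|x_j^*\|_q$. So the third inequality and (2.3) bound $|x_j-x_j^*|$.

Primal feasibility gives $V=w\sum_je_1^T(x_j-x_j^*)\le C\sqrt\Delta$. Also $T\le u_1+\Delta\le C\sqrt\Delta$. By the Cauchy–Schwarz inequality, $TV\ge\kappa\Delta$. Hence $T,V\ge c\sqrt\Delta$, and $u_1\ge T-\Delta\ge c\sqrt\Delta$ when $\Delta_*$ is small. □

Under these hypotheses the cost of $u$ exceeds the optimum by at least $\Gamma(u)-2+u_1\ge c\Delta$. The true error therefore decreases no faster than the gap, up to a constant factor.

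## 3 Barrier functions and primal-dual steps

Let $f$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu$. Its conjugate $f_*(X)=\sup_S\{-\langle X,S\rangle-f(S)\}$ is such a barrier for $K^*$. For interior points $S$ and $X$, put

$$\tilde X=-f'(S)\in\operatorname{int}K^*,\qquad \tilde S=-f_*'(X)\in\operatorname{int}K .$$

Let $\|\cdot\|_S$ and $\|\cdot\|_X$ be the norms defined by $f''(S)$ and $f_*''(X)$. We use the following standard facts, and their counterparts for $f_*$; see [14, Chapter 2] and [13, Chapter 4].

$$-f'(\tilde S)=X,\quad \langle\tilde X,S\rangle=\langle X,\tilde S\rangle=\|S\|_S^2=\nu,\quad f(S)+f_*(\tilde X)=f(\tilde S)+f_*(X)=-\nu. \tag{3.1}$$

$$f(S)+f_*(X)\ge-\nu-\nu\log(\langle X,S\rangle/\nu). \tag{3.2}$$

$$\|H\|_S\le1\ \Rightarrow\ S\pm H\in K,\qquad\quad H\in K\ \Rightarrow\ \|H\|_S\le\langle\tilde X,H\rangle. \tag{3.3}$$

$$f(S+H)\ge f(S)-\langle\tilde X,H\rangle+\|H\|_S-\log(1+\|H\|_S). \tag{3.4}$$

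By (3.3), $\langle Z,H\rangle\le\langle Z,S\rangle\langle\tilde X,H\rangle$ for all $Z\in K^*$ and $H\in K$. Applying this first at $\tilde S$ and then at $S$ gives

$$\langle Z,H\rangle\le\langle Z,\tilde S\rangle\langle X,H\rangle\le\langle Z,S\rangle\langle\tilde X,\tilde S\rangle\langle X,H\rangle .$$

Take $Z=(1;0)$ and $H=(1;-a)$ with $\|a\|_p=1$. For $S=(t;s)$ and $X=(1;x)$ we obtain

$$t\,(1-a^Tx)\,\langle\tilde X,\tilde S\rangle\ge1. \tag{3.5}$$

Put $\theta=m\nu$ and $\mu=\Delta/\theta$. A strictly feasible pair is *central* if $X_i=\mu\tilde X_i$ for all $i$. For $0<\zeta<1$, the *wide neighborhood* $\mathcal N(\zeta)$ consists of the strictly feasible pairs with

$$\mu\langle\tilde X_i,\tilde S_i\rangle\le\nu/\zeta\qquad(i=1,\dots,m). \tag{3.6}$$

Neighborhoods of this form are used for nonsymmetric cones in [5].

For $p=2$ the standard barrier is $f=-\log(t^2-|s|^2)$, with $\nu=2$. In that case $\langle\tilde X_i,\tilde S_i\rangle$ is the sum of the reciprocals of the two complementarity eigenvalues of term $i$. So $\mathcal N(\zeta)$ contains the usual neighborhood $\mathcal N_\infty^-$, in which all these eigenvalues are at least $\zeta\mu$.

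Following Tunçel [20] (see also [6]), a *primal-dual scaling* is a family of symmetric positive definite matrices $W_i$ with

$$W_iS_i=X_i,\qquad W_i\tilde S_i=\tilde X_i .$$

For the standard barrier with $p=2$, the *Nesterov–Todd scaling* [15] is the unique such family in which each $W_i$ is a Hessian of $f$.

A *step* with centering parameter $\sigma$ and size $\alpha$ adds to the pair the increment $(\delta X,\delta S)$ that preserves the linear constraints and solves

$$\delta X_i+W_i\,\delta S_i=\alpha(\sigma\mu\tilde X_i-X_i). \tag{3.7}$$

**Definition 3.1** *An* admissible run *is a finite sequence of pairs in $\mathcal N(\zeta)$ that starts at a central pair and proceeds by steps (3.7) with $\alpha,\sigma\in[0,1]$. The scaling, $\alpha$ and $\sigma$ may be chosen arbitrarily at each step.*

Only the iterates must lie in $\mathcal N(\zeta)$, not the segments between them. For a single step we write

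$$\lambda=\alpha\sigma,\qquad h=\alpha-\lambda,$$

and mark new values by $+$. Pairing (3.7) with $S_i$ and with $\tilde S_i$ gives

$$\langle\delta X_i,S_i\rangle+\langle X_i,\delta S_i\rangle=\lambda\mu\nu-\alpha\langle X_i,S_i\rangle, \tag{3.8}$$

$$\langle\delta X_i,\tilde S_i\rangle+\langle\tilde X_i,\delta S_i\rangle=\lambda\mu\langle\tilde X_i,\tilde S_i\rangle-\alpha\nu. \tag{3.9}$$

Since $\sum_i\langle\delta X_i,\delta S_i\rangle=0$, equation (3.8) yields $\Delta^+=(1-h)\Delta$.

## 4 A lower bound for primal-dual scaling

**Theorem 4.1** *There are $c,C>0$, depending only on $p\in(1,\infty)$, $\nu$ and $\zeta$, for which the following holds. Let $m\ge C$. Consider an admissible run of $k$ steps on (2.2) with initial gap $\Delta_0\le c$ and with $L=\log(\Delta_0/\Delta_k)\ge C$. Let $\Lambda$ be the sum of $\alpha\sigma$ over its steps.*

1. *Either $k\ge cm$ or $k(L+\Lambda)\ge cmL^2$.*
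2. *If every iterate also satisfies $\langle X_i,S_i\rangle\le\nu\mu/\zeta$ for all $i$, then $k(L+\Lambda)\ge cmL^2$.*
3. *If $\alpha\le2\sigma$ at every step, then*
$$k(1+\Lambda)\ge cmL^2. \tag{4.1}$$
4. *If $p=2$ and the standard barrier and Nesterov–Todd scaling are used, then (4.1) holds with no further assumption.*

The proof follows the two heavy terms. Put

$$g=\sum_j\langle X_j,S_j\rangle,\qquad y=g/\mu,\qquad \Phi=\sum_j\big(f(S_j)+f_*(X_j)+\nu+\nu\log\mu\big).$$

For a step, let $r$ be the largest of the four numbers $\|\delta S_j\|_{S_j}$ and $\|\delta X_j\|_{X_j}$.

Apply (3.2) to $(X_j,S_j)$ and to $(\tilde X_j,\tilde S_j)$, and use (3.1) and (3.6). This gives

$$-2\nu\log(y/\nu)\le\Phi\le2\nu\log(1/\zeta). \tag{4.2}$$

The gap never increases, so it is small throughout the run.

### 4.1 Geometry of the example

**Lemma 4.1** *Let $D=u_1$. At every iterate and every step,*

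$$c\sqrt\Delta\le D\le C\sqrt\Delta,\qquad |\delta D|\le Cr\sqrt g. \tag{4.3}$$

*Moreover, $|\delta x_j|\le Cr\sqrt g$.*

**Proof.** By (3.5) and (3.6), $t_i(1-x_{i,1})\ge\zeta\mu/\nu$. So Lemma 2.1 applies with $\kappa=\zeta/(3\nu^2)$ and gives the bounds on $D$.

We may assume $r>0$. By (3.3), $S_j\pm\delta S_j/r\in K$. Since $t_j-\|s_j\|_p\le\langle X_j,S_j\rangle$, it follows that

$$\Gamma(u+\delta u/r)+\Gamma(u-\delta u/r)-2\Gamma(u)\le2g .$$

Now (2.3) gives $|\delta u|\le Cr\sqrt g$.

In the same way, $\|x_j\pm\delta x_j/r\|_q\le1$. The corresponding second difference of $\|\cdot\|_q^q$ is therefore at most

$$2q(1-\|x_j\|_q)\le 2qg/\|s_j\|_p\le Cg .$$

Another use of (2.3) bounds $\delta x_j$. □

### 4.2 The effect of one step

**Lemma 4.2** *Let $Y_0=12\nu/\zeta$. There are constants $c_0,c_1\in(0,1)$ and $Y_1\ge Y_0$ such that every step with $y\le c_0m$ satisfies $r\le C$, $1-h\ge c_1$, and*

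$$|\log(D^+/D)|\le Cr\sqrt{y/m}, \tag{4.4}$$

$$cr^2\le\Phi^+-\Phi+C(\lambda+h^2), \tag{4.5}$$

$$y^+\le Y_1\ \text{ if }y\le Y_0,\qquad \log\frac{y^+}{y}\le\frac{\alpha^2-3\lambda}{4(1-h)}\ \text{ if }y>Y_0. \tag{4.6}$$

**Proof.** By (3.3), (3.9) and (3.6),

$$\|S_j^+\|_{S_j}+\|X_j^+\|_{X_j}\le\langle\tilde X_j,S_j^+\rangle+\langle X_j^+,\tilde S_j\rangle\le2\nu+\nu/\zeta .$$

Hence $r\le2\nu+\nu/\zeta+\sqrt\nu$.

By (4.3), $|\delta D|/D\le Cr\sqrt{y/m}$. This is at most $1/2$ if $c_0$ is small, which proves (4.4). Applying (4.3) at both iterates then gives $\Delta^+\ge c_1\Delta$, that is, $1-h\ge c_1$.

Next apply (3.4) to $f$ and $f_*$ on both heavy terms, and use (3.9). We get

$$\Phi^+-\Phi\ge r-\log(1+r)+2\nu\alpha-2\nu\lambda/\zeta+2\nu\log(1-h).$$

Since $r$ is bounded, $r-\log(1+r)\ge cr^2$. Since $\alpha\ge h$ and $1-h\ge c_1$, we have $\alpha+\log(1-h)\ge-Ch^2$. This proves (4.5).

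Finally, as $W_j$ is positive definite,

$$4\langle\delta X_j,\delta S_j\rangle\le\|\delta X_j+W_j\delta S_j\|^2_{W_j^{-1}}=\alpha^2\langle X_j,S_j\rangle-2\alpha\lambda\mu\nu+\lambda^2\mu^2\langle\tilde X_j,\tilde S_j\rangle .$$

Together with (3.8) and (3.6), this gives

$$(1-h)\,y^+\le(1-h-\lambda+\alpha^2/4)\,y+\lambda Y_0/4 .$$

Both parts of (4.6) follow, with $Y_1=2Y_0/c_1$. □

### 4.3 The Euclidean case

To keep $y$ bounded during arbitrarily long runs, we will use the inequality

$$\alpha^2\le2\lambda+Cr^2y/m. \tag{4.7}$$

It is immediate when $\alpha\le2\sigma$. For the Nesterov–Todd direction, the example enforces it.

**Lemma 4.3** *In the setting of part 4, let $c_0$ and $\Delta_0$ be small enough. If $y\le c_0m$ at the current iterate and at all earlier ones, then the current step satisfies (4.7).*

**Proof.** Reflection in the first axis, combined with exchanging terms 1 and 2, preserves the problem, the central pair and the steps. So $u_2=0$, and for $i\in I$ the second coordinates of $s_i$ and $x_i$ vanish. For such a term put

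$$s_\pm=t_i\pm u_1/N,\qquad x_\pm=(1\mp x_{i,1})/2,\qquad \pi_\pm=x_\pm s_\pm/\mu .$$

In these coordinates $f=-\log s_+-\log s_-$ and $\langle X_i,S_i\rangle=x_+s_++x_-s_-$. By uniqueness, the Nesterov–Todd scaling point lies in the same plane. Hence $W_i$ acts on this plane as $\operatorname{diag}(x_\pm/s_\pm)$, and (3.7) becomes

$$\frac{\delta x_\pm}{x_\pm}+\frac{\delta s_\pm}{s_\pm}=\frac{\lambda}{\pi_\pm}-\alpha. \tag{4.8}$$

These equations determine the step of term $i$ from $\delta u_1$. The terms in $I$ agree at the central pair, so they always agree. Therefore

$$\pi_++\pi_-=(2N+4-y)/N, \tag{4.9}$$

and (3.6) gives $\zeta/2\le\pi_\pm\le6$.

Put $E=r\sqrt{y/m}$, which is bounded. Lemmas 2.1 and 4.1 and primal feasibility give

$$x_+\ge c\sqrt\Delta,\quad x_-\ge\tfrac12,\quad Ns_+\ge c\sqrt\Delta,\quad Ns_-\le\Delta,\quad |\delta x_\pm|+|\delta u_1|\le CE\sqrt\Delta .$$

We first show that $\pi_-$ cannot rise much above 1. Let $a=\delta x_-/x_-$ and $b=\lambda/\pi_--\alpha$. Then $|a|\le CE\sqrt\Delta$, $|b|\le C\alpha$ and $\delta s_-/s_-=b-a$. Since $(1+a)(1+b-a)\le1+b+ab$, we obtain

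$$(1-h)(\pi_-^+-1)\le(1-\alpha)(\pi_--1)+C_1\alpha\sqrt\Delta$$

for a constant $C_1$.

Put $e=(2C_1/c_1)(2\sqrt{\Delta_0}-\sqrt\Delta)$, so that $e\ge C_1\sqrt\Delta$. Initially $\pi_--1=0\le e$. Suppose $\pi_--1\le e$. Using $\alpha=h+\lambda\le1$, we get

$$\pi_-^+-1\le e+(C_1/c_1)\,h\sqrt\Delta\le e^+,$$

because $\sqrt\Delta-\sqrt{\Delta^+}\ge h\sqrt\Delta/2$. By induction, $\pi_-\le1.05$ when $\Delta_0$ is small. Then (4.9) gives $\pi_+\ge0.9$ when $c_0\le1/60$.

Finally, $\delta s_+=\delta s_-+2\delta u_1/N$ and $s_-/s_+\le C\sqrt\Delta$. Hence

$$|\delta x_+|/x_++|\delta s_+|/s_+\le CE+C\alpha\sqrt\Delta .$$

By (4.8), $\alpha\le\frac{10}9\lambda+CE+C\alpha\sqrt\Delta$. For small $\Delta_0$ this gives $\alpha\le\frac54\lambda+CE$. Squaring gives $\alpha^2\le2\lambda^2+CE^2$, which implies (4.7). □

### 4.4 Counting the steps

**Proof of Theorem 4.1.** A *window* is a set of consecutive steps. We write $k'$, $L'$ and $\Lambda'$ for the analogues of $k$, $L$ and $\Lambda$ on a window. Note that $\sum h^2\le\sum h\le L'$.

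By (4.3), there is a constant $L_0\ge1$ such that $\log D$ falls by at least $L'/4$ on every window with $L'\ge L_0$. Fix

$$Y=Y_1\max\{2,\ e^{L_0/(2c_1)}\}.$$

From now on constants may depend on $Y$, and $m$ is large enough that $Y\le c_0m$.

Consider a window in which every step starts with $y\le Y$. By (4.4) and the Cauchy–Schwarz inequality,

$$\sum r^2\ge cmL'^2/k'\qquad\text{if }L'\ge L_0. \tag{4.10}$$

Summing (4.5) and using (4.2),

$$\sum r^2\le C(1+\Lambda'+L'). \tag{4.11}$$

If (4.7) holds on the window, then $h^2\le2\lambda+Cr^2/m$. For large $m$ the last term can be absorbed in the left side of (4.5), and we get the stronger bound

$$\sum r^2\le C(1+\Lambda'). \tag{4.12}$$

If $y\le Y$ during the whole run, then (4.10)–(4.12) prove all four parts. This is automatically the case in part 2, where $y\le2\nu/\zeta$.

Otherwise, let $l_1$ be the first index with $y_{l_1}>Y$. Let $l_0$ be the smallest index such that $y_l>Y_0$ for all $l_0\le l\le l_1$. The run starts with $y=2\nu\le Y_0$, so $l_0\ge1$. By (4.6), $y_{l_0}\le Y_1$, and in particular $l_0<l_1$. Every step of the window from $l_0$ to $l_1$ starts with $Y_0<y\le Y$.

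In parts 3 and 4, (4.7) holds on this window. Then (4.6) and (4.12) give

$$\log2\le\log\frac{y_{l_1}}{y_{l_0}}\le-\frac{\Lambda'}4+\frac Cm\sum r^2\le-\frac{\Lambda'}4+\frac Cm(1+\Lambda').$$

This is impossible for large $m$.

In part 1, we insert $\alpha^2\le2h^2+2\lambda$ in (4.6) and obtain

$$\frac{L_0}{2c_1}\le\log\frac{y_{l_1}}{y_{l_0}}\le\frac{L'}{2c_1}-\frac{\Lambda'}4 .$$

Thus $L'\ge L_0$ and $\Lambda'\le CL'$. Now (4.10) and (4.11) give $k\ge k'\ge cm$. □

The light terms need not be identical. The proof is unchanged if term $i\in I$ is replaced by $\|(u_1;b_iu_2)\|_p/N$ with arbitrary $b_i>0$.

## 5 A lower bound for dual scaling

The algorithm of [21] for $p\le3$ uses a one-sided scaling and auxiliary variables, so Theorem 4.1 does not apply to it. We give a separate argument, which also captures the dependence on $d$.

### 5.1 The algorithm and the instance

Let $1<p\le3$. The barrier of [21, Corollary 3.2] is $100f$, where

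$$f(t,s,z)=-\log Q-\sum_{l=1}^d\log(z_l^2-s_l^2)-(2d+1)\log t,\qquad Q=t-\sum_{l=1}^d\frac{z_l^p}{t^{p-1}} .$$

Its domain is given by $z_l>|s_l|$ and $t>\|z\|_p$. The function $Q$ is concave and positively homogeneous.

In this section $\nu=4d+2$, $\theta=m\nu$ and $\mu=\Delta/\theta$. The supremum defining $f_*$ is taken over $z$ as well. Put

$$\psi_i=\langle X_i,S_i\rangle/\mu+f(S_i,z_i)+f_*(X_i/\mu)\ge0,\qquad \Psi=\sum_i\psi_i .$$

Central points are those with $\Psi=0$.In this normalization, the potential of [21, section 4.1] is $100\Psi+10\gamma\sqrt\theta\log\Delta$ plus a constant. A step of size $\beta$ moves $(u,t,z)$ by $\beta$ times the Newton direction of

$$\eta\sum_it_i+\sum_if(S_i,z_i),\qquad \eta=\Big(1+\frac{\gamma}{10\sqrt\theta}\Big)\frac1\mu. \tag{5.1}$$

The primal variables move along the associated primal direction, with their own step size.

The initial point of [21, section 5.1] has $x_i=0$, $s_i=c_i$ and

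$$z_{i,l}=\big(|c_i|^2+m(1+2d)\bar c^2\big)^{1/2},\qquad t_i=\Big(\frac{p+2d}2\Big)^{1/p}z_{i,l}.$$

It is shown there that this point has $\Psi\le1$.

For $m\ge8$ and $d\ge2$, let $N=\lfloor(m-2)/2\rfloor\ge m/3$. Place the sites of (2.2) in the first two coordinates of $R^d$. Add a second facility $u'\in R^d$ and $m-N-2\ge N$ terms $\|u'\|_p$, which we call *reference terms*. Denote this instance by $\mathcal E(m,d)$.

The algorithm starts with all facilities at the origin. To avoid starting at the optimum, we allow the sites of the first facility to be translated by any planar vector of length at most 1. Coordinates below refer to the untranslated instance.

**Theorem 5.1** *Let $1<p\le3$ and $B\ge1$. There are $c,C>0$, depending only on $p$ and $B$, such that the following holds when $md\ge C$. Run the dual scaling algorithm on $\mathcal E(m,d)$ with any $\gamma\ge1$. Allow any step sizes that keep strict feasibility, do not increase the potential, and satisfy $0\le\beta\le B$.*

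1. *Start at the initial point of [21]. If $\epsilon\le c$ and $\gamma\log(md/\epsilon)\le c\sqrt{md}$, then reaching gap $\epsilon$ takes at least $c\sqrt{md}\log(1/\epsilon)$ iterations.*
2. *Start at a central point with gap at most $c$. If all iterates satisfy $\Psi\le B\theta$, then reducing the gap by a factor $e^L$, $L\ge C$, takes at least $c\sqrt{md}\,L$ iterations.*

For constant $\gamma$ and $\epsilon\le1/(md)$, part 1 matches (1.2). Its main content is that a larger $\gamma$, in the stated range, cannot improve this order.

### 5.2 Estimates for one step

The search direction is unique, so the iterates keep the symmetries of the starting point. Identical terms remain equal. Coordinates $3,\dots,d$ of $u$ and of each $x_i$ remain zero. Lemma 2.1 is therefore available for the terms that involve $u$.

For any term, define

$$M=\frac1{-\partial f/\partial t}=\Big(\frac pQ+\frac{2d+2-p}t\Big)^{-1}.$$

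This function is concave in $(Q,t)$ and increasing in $Q$. Hence it is concave in $(t,z)$.

The $t_i$-row of the Newton system for (5.1) says that the derivative of $1/M_i$ along the direction is $\eta-1/M_i$. So the derivative of $M_i$ is $M_i(1-\eta M_i)$, and concavity gives

$$M_i^+\le M_i\big(1+\beta(1-\eta M_i)\big). \tag{5.2}$$

At either starting point, a reference term has $s=0$ and $\partial f/\partial z=0$. By homogeneity, it then has $t=\nu M$, and its Newton direction is $(1-\eta M)(S,z)$. It therefore stays on one ray, and (5.2) is an equality for it. Write $\xi$ for its value of $M$. Distinguishing the cases $M_j\ge\xi$ and $M_j<\xi$, we find

$$\frac{M_j^+}{\xi^+}\le\max\Big\{\frac{M_j}\xi,\ (1+B)\frac\xi{\xi^+}\Big\}. \tag{5.3}$$

We measure progress by $D=2w-v_1-v_2$, where $v_j=z_{j,1}/t_j$.

**Lemma 5.1** *Every iterate satisfies*

$$\xi/\mu-1-\log(\xi/\mu)\le3\Psi/\theta. \tag{5.4}$$

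*If $\Psi\le B\theta$ and $\Delta\le\Delta_*(p,B)$, then $c\sqrt\Delta\le D\le C\sqrt\Delta$.*

**Proof.** By the definition of $f_*$, every $(S',z')$ in the domain of $f$ satisfies

$$\psi_i\ge\langle X_i,S_i-S'\rangle/\mu+f(S_i,z_i)-f(S',z').$$

For a reference term, take $(S',z')=(\mu/\xi)(S_i,z_i)$. There are at least $m/3$ such terms, so (5.4) follows.

For $i\in I$, obtain $(S',z')$ by adding $bt_i(1,-e_1,e_1)$ to $(t_i,s_i,z_i)$, where $b>0$. Neither $Q$ nor any $z_l\pm s_l$ decreases. Hence

$$3B\nu\ge\psi_i\ge-b\,t_i(1-x_{i,1})/\mu+(\nu/2)\log(1+b).$$

Choose $b$ with $\log(1+b)=6B+2$. Then $t_i(1-x_{i,1})\ge\Delta/(3bN)$, and Lemma 2.1 applies.

For a heavy term we have $z_l>|s_l|$, $z_1^p+z_2^p<t^p$ and $t\le\|s\|_p+\Delta$. These inequalities imply $v_j=s_{j,1}/\|s_j\|_p+O(\Delta)$. Expanding at $u=0$,

$$v_1=w\Big(1-\frac{u_1-u_2}2\Big)+O(\Delta),\qquad v_2=w\Big(1-\frac{u_1+u_2}2\Big)+O(\Delta).$$

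Thus $D=wu_1+O(\Delta)$, and the claim follows from Lemma 2.1. □

**Lemma 5.2** *Suppose two consecutive iterates have $\Psi\le B\theta$ and $\Delta\le\Delta_*$. Suppose also that the first has $M_j\le Y\xi$ for $j=1,2$, where $Y\Delta\le c$. Then*

$$|D^+-D|\le C\sqrt{Y/\theta}\;D,$$

*with $C$ independent of $Y$.*

**Proof.** Consider heavy term $j$. Let $R\ge0$ be the amount by which the linearization of $Q$ overestimates $Q^+$. Each summand $z_l^p/t^{p-1}$ is convex. Keeping only the first, we get

$$R\ge t_j^+\big[(v_j^+)^p-v_j^p-pv_j^{p-1}(v_j^+-v_j)\big]\ge c(v_j^+-v_j)^2,$$

because $t_j^+$ is near 1, and $v_j$ and $v_j^+$ are near $w$.

By (5.4), $M_j\le CY\mu$, so $(2d+2-p)M_j/t_j\le1/2$. Consequently

$$\frac{\partial M}{\partial Q}=\frac1p\Big(1-\frac{(2d+2-p)M_j}{t_j}\Big)^2\ge\frac1{4p}.$$

Concavity in $(Q,t)$ now sharpens (5.2) to

$$0<M_j^+\le(1+B)M_j-R/(4p).$$

So $|v_j^+-v_j|\le C\sqrt{Y\Delta/\theta}$, and Lemma 5.1 finishes the proof. □

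### 5.3 Counting the steps

**Proof of Theorem 5.1.** For part 1, let $k$ be the first index with $\Delta_k\le\epsilon$. The initial gap satisfies $2\le\Delta_0\le C(md)^{3/2}$. Since the potential does not increase, every $l<k$ has

$$\Psi_l\le1+\tfrac1{10}\gamma\sqrt\theta\log(\Delta_0/\epsilon).$$

By the choice of $c$ and $C$, we can therefore make $\Psi_l/\theta$ and $\gamma/\sqrt\theta$ as small as we wish.

By (5.4), we may then assume that $\xi\ge\mu/2$ and $\eta\xi\le1+1/(2B)$ at these iterates. It follows that

$$\xi^+\ge\xi/2,\qquad \Delta^+\ge N\nu\xi^+\ge\Delta/12 .$$

Initially $M_j\le2\xi$, because the vectors $(t_i,z_i)$ are proportional, with ratios at most 2. By (5.3), $M_j\le2(1+B)\xi$ throughout.

Take $\Delta_*$ small enough for Lemma 5.2 with $Y=2(1+B)$, and take $\epsilon<\Delta_*/12$. Let $l_0$ be the first index from which the gap stays at most $\Delta_*$ through index $k$. Then $\Delta_{l_0}\ge\Delta_*/12$ and $\Delta_{k-1}\le12\epsilon$. Lemmas 5.1 and 5.2 give

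$$C\sqrt\epsilon\ge D_{k-1}\ge(1-C/\sqrt\theta)^kD_{l_0}\ge c\,(1-C/\sqrt\theta)^k .$$

This proves part 1.

For part 2, we have $\Psi_0=0$. Monotonicity of the potential then gives $\Delta_l\le\Delta_0$ for all $l$. By Lemma 5.1 there is a constant $c_2\in(0,1)$ such that $D^+\ge D/2$ implies $\xi^+\ge c_2\xi$. Put $Y=(1+B)/c_2$.

Initially $M_j=\xi=\mu$. If $M_j\le Y\xi$ for both $j$, then Lemma 5.2 gives

$$D^+\ge(1-C/\sqrt\theta)D\ge D/2,$$

and (5.3) gives $M_j^+\le Y\xi^+$. By induction, the displayed inequality holds at every step. Lemma 5.1 converts it into the stated bound. □

## 6 Applications

### 6.1 Primal-dual algorithms for the Fermat problem

Every admissible run has $\Lambda\le k$. If all centering parameters are at most $\bar\sigma<1$, then

$$\Lambda\le\frac{\bar\sigma}{1-\bar\sigma}\sum h\le\frac{\bar\sigma}{1-\bar\sigma}\,L .$$

The potential weight $\rho=\theta+\gamma\sqrt\theta$ corresponds to $\sigma=\theta/\rho$, for which $\sigma/(1-\sigma)=\sqrt\theta/\gamma$. If $\gamma\le\sqrt\theta$, then $\sigma\ge1/2$, so $\alpha\le2\sigma$ automatically. Theorem 4.1 therefore has the following consequences.

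**Corollary 6.1** *Under the common hypotheses of Theorem 4.1, for every $1<p<\infty$, every barrier of parameter $\nu$ and every choice of primal-dual scalings,*

$$k\ge c\min\{m,\ \sqrt m\,L\}.$$

*If $\sigma=\theta/(\theta+\gamma\sqrt\theta)$ at every step, where $1\le\gamma\le\sqrt\theta$, then $k\ge c\gamma\sqrt m\,L$.* □

**Corollary 6.2** *In the Nesterov–Todd case of Theorem 4.1, $k\ge c\sqrt m\,L$. If all centering parameters are at most $\bar\sigma\in(0,1)$, then*

$$k\ge c\min\Big\{\frac{1-\bar\sigma}{\bar\sigma}\,mL,\ \ mL^2\Big\}.$$

*If they are all zero, then $k\ge cmL^2$.* □

For second-order cone programs, the predictor-corrector method has the upper bound $O(\sqrt m\,L)$ [11]. The long-step Nesterov–Todd method with fixed $\sigma$ has the upper bound $O(mL)$ [19]. With step sizes at most 1, Corollary 6.2 shows that both are attained, on one instance for each large $m$ and at all sufficiently high accuracies. In the worst case, the long-step method is thus slower by a factor of order $\sqrt m$. The order $mL^2$ is that of the known bounds for primal-dual affine scaling [10, 7].

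The three-dimensional second-order cone is linearly isomorphic to the cone of positive semidefinite $2\times2$ matrices. So these conclusions also hold for block-diagonal semidefinite programs.

### 6.2 The shortest network under a given topology

The effect does not require unequal weights. Put $a=wa_1$ and $b=wa_2$. Take $N$ pairs of regular points located at $(0,a)$, and one pair at $(b,-b)$. Regular points are allowed to coincide.

Join each of the first $N$ pairs to its own Steiner point $u^i$, and join the last pair to a Steiner point $u$. Connect these $N+1$ points by any tree of inner edges that completes a full Steiner topology. The network has $m=4N+1$ edges, all of weight 1.

**Theorem 6.1** *Parts 1–3 of Theorem 4.1, and hence Corollary 6.1, hold for this shortest network problem.*

**Proof.** Those parts use the example only through (4.3). Let terms 1 and 2 be the edges $s_1=b-u$ and $s_2=-b-u$. Put $a^\circ=2^{-1/q}a_1$ and $b^\circ=2^{-1/q}a_2$. We verify (4.3) for $D=u^Ta^\circ$.

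Let $(t_i,x_i)$ belong to the edge with $s=-u^i$, and let $x_i'$ belong to the edge with $s=a-u^i$. A pair with gap zero has all Steiner points at $0$, has $x=0$ on inner edges, and has

$$x_1=-b^\circ,\qquad x_2=b^\circ,\qquad x_i=a^\circ,\qquad x_i'=-a^\circ .$$

By (2.1), the inner edges have total length at most $\Delta$. So $\|u^i-u\|_p\le\Delta$. The other terms of (2.1) give

$$t_i\le D+2\Delta,\qquad \|b-u\|_p+\|b+u\|_p-2\le\Delta,\qquad \sum_i(1+a^Tx_i')\le\Delta .$$

As in Lemma 2.1, they also give $|x_1+x_2|\le C\sqrt\Delta$.

The first inequality implies $\|u\|_p\le D+3\Delta$. If $D>\Delta$, then $u$ lies in the closed cone $\{v:\|v\|_p\le4v^Ta^\circ\}$. This cone meets $Rb$, the kernel of the Hessian of the norm at $b$, only at $0$. The second inequality therefore gives $|u|\le C\sqrt\Delta$. The same bound is clear if $D\le\Delta$.

Add the primal constraints over all Steiner points. The inner edges cancel, and we obtain

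$$\sum_i(1-a^Tx_i)=\sum_i(1+a^Tx_i')+a^T(x_1+x_2)\le C\sqrt\Delta .$$

Summing (3.5) over these $N$ edges and using (3.6),

$$(D+2\Delta)\,C\sqrt\Delta\ge N\zeta\mu/\nu\ge c\Delta .$$

Hence $c\sqrt\Delta\le D\le C\sqrt\Delta$.

For the step bound, assume $r>0$ and let $v=\delta u/r$. By (3.3), $\|v\|_p\le t_j\le2$. Moreover, for $0<e\le1$, the second difference of the norm at $s_j$ along $ev$ is at most $2g$.

At points $s$ near $\pm b$, the Hessian form of the norm is at least $c\det(s,v)^2$. This determinant is constant along the line $s+Rv$. Taking $e$ to be a small constant, we get $|\det(s_j,v)|\le C\sqrt g$. Finally, $s_1-s_2=2b$, and $\det(b,v)$ is a fixed nonzero multiple of $v^Ta^\circ$. So $|\delta D|\le Cr\sqrt g$. □

## 7 Conclusions

For primal-dual Newton steps in the wide neighborhood, the factors $\sqrt m$ and $\gamma$ in (1.2) cannot be removed, in the ranges given by Corollaries 6.1 and 6.2. This is so even for planar location problems. For the dual scaling algorithm of [21] with bounded steps, the factor $\sqrt{md}$ is unavoidable under the hypotheses of Theorem 5.1.

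Several cases remain open. For dual scaling we have not treated uncapped line searches, nor arbitrary $\gamma$ without a neighborhood condition. The lower bound with the factor $\gamma$ is proved only for primal-dual scalings. We have not analyzed primal scaling.

Our theorems also say nothing about higher-order corrections, modified directions such as that of [1], or barriers that reweight the terms. For $p=2$, Corollary 6.2 shows that tuning the centering parameters and step sizes of the Nesterov–Todd method, within Definition 3.1, cannot beat $\sqrt m\log(1/\epsilon)$.

## References

[1] W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM Journal on Optimization*, Vol. 16 (2005).

[2] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, *Proceedings of STOC*, 2022.

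[3] D. Bertsimas and X. Luo, On the worst case complexity of potential reduction algorithms for linear programming, *Mathematical Programming*, Vol. 77 (1997).

[4] S. Bubeck, M.B. Cohen, Y.T. Lee and Y. Li, An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time, arXiv:1711.01328.

[5] J. Dahl and E.D. Andersen, A primal-dual interior-point algorithm for nonsymmetric exponential-cone optimization, *Mathematical Programming*, Vol. 194 (2022).

[6] J. Dahl, L. Tunçel and L. Vandenberghe, New complexity bounds for primal-dual interior-point algorithms in conic optimization, arXiv:2509.10263.

[7] E. de Klerk, C. Roos and T. Terlaky, Polynomial primal-dual affine scaling algorithms in semidefinite programming, *Journal of Combinatorial Optimization*, Vol. 2 (1998).

[8] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Mathematical Programming*, Vol. 113 (2008).

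[9] S. Dong, Y.T. Lee and G. Ye, A nearly-linear time algorithm for linear programs with small treewidth, arXiv:2011.05365.

[10] R.D.C. Monteiro, I. Adler and M.G.C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, *Mathematics of Operations Research*, Vol. 15 (1990).

[11] R.D.C. Monteiro and T. Tsuchiya, Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions, *Mathematical Programming*, Vol. 88 (2000).

[12] M. Mut and T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes, technical report, Lehigh University, 2014.

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

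[15] Yu. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Mathematics of Operations Research*, Vol. 22 (1997).

[16] Yu. Nesterov and M.J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, *Foundations of Computational Mathematics*, Vol. 2 (2002).

[17] M.J.D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, *Mathematical Programming*, Vol. 62 (1993).

[18] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Annals of Operations Research*, Vol. 62 (1996).

[19] T. Tsuchiya, A convergence analysis of the scaling-invariant primal-dual path-following algorithms for second-order cone programming, *Optimization Methods and Software*, Vol. 11 (1999).

[20] L. Tunçel, Generalization of primal-dual interior-point methods to convex optimization problems in conic form, *Foundations of Computational Mathematics*, Vol. 1 (2001).

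[21] G. Xue and Y. Ye, An efficient algorithm for minimizing a sum of $p$-norms, *SIAM Journal on Optimization*, Vol. 10 (2000). Numbering refers to the manuscript of September 5, 1997.
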